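# When Does Distributed Bayesian Decision Support Scale? A Dichotomy for Polynomial Dynamic Models with Additive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrating decision support system scores policies by combining summaries, usually moments, supplied by separate panels of experts. The existing theory assumes an acyclic model and derives algorithms from it. In this paper we prove a converse. We take a polynomial utility and any polynomial dynamic model, possibly with feedback, in which every variable receives its own independent additive error. We count the real numbers that must be exchanged to score a given policy, under worst-case beliefs and deterministic, continuous message rules. This count grows either polynomially or exponentially with the horizon. It grows polynomially exactly when the utility depends only on an acyclic cascade of modules, each of which, given its ancestors and its errors, is linear in finitely many polynomial features of its own state. This condition can be decided by linear algebra. For transitions whose Jacobian determinant is not identically zero, we also show that the familiar triangular condition for finite moment closure is necessary, up to a polynomial change of coordinates. The main tool is a sharp bound on the cancellation of degrees under composition.

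**Keywords:** Bayesian decision theory; decision support systems; message passing; moment closure; degree growth

## 1. Introduction

When the judgments behind a policy analysis are held by different panels of experts, an expected utility can be computed only if those panels communicate. Passing point estimates is cheap but can rank policies wrongly. Passing whole distributions is coherent but rarely practical. The usefulness of an *integrating decision support system* (IDSS) therefore depends on whether short messages can be enough.

Leonelli and Smith (2015) gave sufficient conditions under which a *supraBayesian* (SB) can score policies by message passing over an acyclic dynamic model. They observed that polynomial utilities often reduce the messages to a few moments, and illustrated this with the multiregression dynamic model of Queen and Smith (1993). Smith et al. (2015) and Leonelli et al. (2017) studied the independence conditions that justify such calculations. Volodina et al. (2023) extended them to acyclic networks of polynomial regressions and bounded the number of moments that their algorithm requests.

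These results do not say whether the architecture is a convenience or a necessity. Real systems contain feedback and nonlinear persistence. Perhaps such systems could also be handled by short messages, given better summaries than moments, more rounds of discussion, or a fortunate parametrization.

A similar question arises for moment closure. Moments satisfy finite linear systems when the dynamics are block triangular and no block depends nonlinearly on itself. Conditions of this kind are known for probabilistic loops (Bartocci et al. 2019, Moosbrugger et al. 2022), stochastic differential equations (Feng et al. 2026) and deterministic flows (Belabbas and Chen 2023). They are sufficient conditions, stated in given coordinates.

The obstacle to a converse is cancellation: a composition of polynomial maps can have a much lower degree than its formula suggests. Even for the iterates of one map this is a delicate subject. Friedland and Milnor (1989) classified the plane polynomial automorphisms of slow degree growth. Hu (2026) recently proved that the degrees of the iterates of a dominant rational map are exponential up to a polynomial factor. Here we need to control compositions in which the decision and the error change at every step, and to determine the structure of the maps when the growth is slow.

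In Section 2 we define the cost of scoring a policy in a polynomial model where each of the $n$ variables has its own additive error. We show that this cost is governed by a degree. We then prove that, because of the errors, cancellation can lower a suitably weighted degree by at most a factor $n$ (Theorem 1).

In Section 3 we obtain the main result (Theorem 2). Every such model has a largest acyclic, conditionally linear subsystem, which we call its *core*. Polynomial utilities of the core have polynomial cost, and all other polynomial utilities have exponential cost. We then determine the cost up to a polynomial factor (Theorem 3) and give normal forms for nondegenerate transitions (Theorem 4). For polynomial utilities that involve every direction of the state, we show that essentially the same structure is necessary when the transitions are only assumed continuous (Theorem 5). Section 4 gives examples, and the appendices contain the proofs.

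## 2. The Integrating System and Its Cost

### 2.1. The model

Let $\mathcal D$ be a finite set of decisions, each with a transition $f_d:\mathbb R^n\to\mathbb R^n$. Under a policy $(d_1,\dots,d_T)$ the state evolves as

$$Y_0=Z+e_0,\qquad Y_t=f_{d_t}(Y_{t-1})+e_t,\quad t=1,\dots,T. \tag{1}$$

In an emergency, $Z$ might be the source term and $e_0$ the background level. Uncertain coefficients can be included in the state, and a fixed polynomial feedback rule can be treated as a decision. We assume no graphical structure.

The SB wants the *scores* $\mathbb E\,u(Y_t)$, $t=0,\dots,T$, to which she can apply any criterion weights. We call the $n(T+2)$ scalar components of $Z,e_0,\dots,e_T$ the *inputs*.

**Structural Assumption 1 (Common structure).** *The transitions $f_d$ and the nonconstant utility $u$ are polynomial and are known to everyone.*

**Structural Assumption 2 (Local beliefs).** *The inputs are independent. The law of each is known to exactly one panel and can be any law with finite moments. For each $i$, the inputs $Z_i$ and $e_{0,i}$ belong to different panels.*

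### 2.2. The messages

**Definition 1.** *A **protocol** of length $k$ consists of $k$ successive broadcasts of one real number, each by a predetermined panel. Each number is a function of that panel's laws and of the earlier numbers. When the laws are restricted to fixed finite sets, this function is jointly continuous in their probabilities and the earlier numbers.*

*The protocol has **tolerance** $\varepsilon$ if, whatever the laws, each score is within $\varepsilon$ of a fixed function of the $k$ numbers. The **cost** $C_\varepsilon(T)$ is the least $k$ such that every policy of horizon $T$ has a protocol of length $k$ and tolerance $\varepsilon$.*

The messages may be nonlinear, interactive and tailored to the policy. Continuity prevents a panel from hiding many numbers in the digits of one. Restrictions of this type are standard in the study of real-valued communication (Mount and Reiter 1974, Abelson 1980).

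### 2.3. Degrees and their cancellation

Write $\tau_a(x)=x+a$. A *word* of length $t\ge0$ is a map

$$F=\tau_{a_t}\circ f_{d_t}\circ\cdots\circ\tau_{a_1}\circ f_{d_1}\circ\tau_{a_0},\qquad a_s\in\mathbb R^n .$$

For a polynomial $p$, let $N_T(p)$ be the largest degree of $p\circ F$ over words of length at most $T$. All constants have degree zero. The number $N_T(p)$ does not depend on the choice of linear coordinates.

**Proposition 1.** *Under Structural Assumptions 1 and 2, for every $0\le\varepsilon<\infty$,*

$$\frac{N_T(u)}{n}-1\;\le\; C_\varepsilon(T)\;\le\; n(T+2)\,N_T(u).$$

*The upper bound is achieved, with tolerance zero, by reporting the first $N_T(u)$ moments of each input.*

The proof is in Appendix A. Thus no protocol improves much on the exchange of moments, and it remains to understand $N_T(u)$.

Given weights $w_i\ge0$ on coordinates $x_i$, let $\deg_w p$ be the largest value of $\sum_i\alpha_iw_i$ over the monomials $x^\alpha$ of $p$. This is the degree that one would predict after substituting polynomials of degrees $w_i$, if nothing cancelled.

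**Theorem 1.** *Let $\mathcal G$ be a nonempty set of polynomial maps $\mathbb R^k\to\mathbb R^m$ of bounded degree, such that $\tau_a\circ G\in\mathcal G$ for all $G\in\mathcal G$ and $a\in\mathbb R^m$. Put $\nu(p)=\max_{G\in\mathcal G}\deg(p\circ G)$. There are linear coordinates $x_1,\dots,x_m$ on $\mathbb R^m$ such that, with $w_i=\nu(x_i)$,*

$$\frac1m\deg_w p\;\le\;\nu(p)\;\le\;\deg_w p\qquad\text{for every nonzero polynomial }p. \tag{2}$$

*The factor $1/m$ is best possible for every $m$.*

The proof, in Appendix B, uses the Briançon–Skoda theorem. The translations are essential, since a single map can take all its values in the zero set of $p$.

## 3. The Scalable Systems

### 3.1. Cascades

For a space $L$ of linear forms, let $\mathbb R[L]$ be the algebra of polynomials in those forms. We call $L$ a *subsystem* if $\ell\circ f_d\in\mathbb R[L]$ for all $\ell\in L$ and $d\in\mathcal D$. The coordinates in a subsystem evolve without reference to the others.

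**Definition 2.** *A subsystem is a **cascade** if it has a basis divided into modules $x(1),\dots,x(r)$, $r\ge 0$, such that for each $i$:*

- *the modules $x(1),\dots,x(i)$ span a subsystem;*
- *there is a finite vector $\phi_i$ of polynomial **features** of $x(i)$, from which $x(i)$ can be recovered by a polynomial map, such that (1) gives, identically in the state and the error,*

$$\phi_i(Y_t(i))=A_i\,\phi_i(Y_{t-1}(i))+b_i. \tag{3}$$

*For each decision $d_t$, the entries of $A_i$ and $b_i$ are polynomials in $Y_{t-1}(1),\dots,Y_{t-1}(i-1)$ and $e_t(i)$.*

When the features are the coordinates themselves, this is the pattern of a multiregression dynamic model. The modules form an acyclic graph, and each is linear in its own past once its ancestors are given.

### 3.2. The dichotomy

The following procedure extracts a cascade one module at a time.

> **Algorithm 3.1: THE CORE$(f_d,\ d\in\mathcal D)$**
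>
> 1. Set $L=0$.
> 2. Extend a basis $z$ of $L$ to coordinates $(z,y)$, with $y\in\mathbb R^m$. If $m=0$, return $L$. Otherwise let $h_d(z,y)$ be the $y$-part of $f_d$.
> 3. Let $B$ be the space of polynomials in $y$ of degree at most $m$. Until it no longer changes, replace $B$ by
> $$\{p\in B:\ p(h_d(z,\cdot)+a)\in B\ \text{ for all } d,z,a\}.$$
> 4. If $B$ contains only constants, return $L$.
> 5. Let $L'$ be the smallest space of linear forms in $y$ with $B\subseteq\mathbb R[L']$. Record $L'$ as the next module, with a basis of $B$ modulo constants as its features. Replace $L$ by $L\oplus L'$ and go to step 2.

Expanding in monomials of $(z,a)$ turns step 3 into finitely many linear conditions. In step 5, $L'$ is the annihilator of the directions along which every member of $B$ is constant. So the algorithm uses only linear algebra, over the rationals if the model has rational coefficients. We call its output $L^*$ the **core**.

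**Theorem 2.** *Under Structural Assumptions 1 and 2, the core is a cascade and contains every other cascade. Moreover:*

*(a) if $u\in\mathbb R[L^*]$, then $C_0(T)=O(T^n)$;*

*(b) if $u\notin\mathbb R[L^*]$, then for every $T$ and every finite $\varepsilon$,*

$$C_\varepsilon(T)\ \ge\ \frac1n\Big(1+\frac1n\Big)^{\lfloor T/4^n\rfloor}-1 .$$

The proof is in Appendix C. Within this class of models, acyclicity and conditional linearity are therefore consequences of scalability. The bound in (b) is weak for large $n$, but it does not depend on the degrees or coefficients of the model or on the number of decisions. Each individual model also has a definite rate.

**Theorem 3.** *Under Structural Assumptions 1 and 2, there are $\lambda\ge1$ and $c,c'>0$, depending only on the transitions and $u$, such that for all $T$ and all finite $\varepsilon$,*

$$c\lambda^T-1\ \le\ C_\varepsilon(T)\ \le\ c'(T+1)^n\lambda^T .$$

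*If $u\in\mathbb R[L^*]$, then $\lambda=1$. Otherwise $\lambda\ge(1+1/n)^{4^{-n}}$.*

The proof is in Appendix D.

### 3.3. Two refinements

#### 3.3.1. Nondegenerate transitions

Call a polynomial map *nondegenerate* if its Jacobian determinant is not identically zero. For such transitions the features can be described explicitly.

**Theorem 4.** *Let Structural Assumptions 1 and 2 hold, and let every $f_d$ be nondegenerate.*

*(a) The core can be written as a cascade in which each module carries a commutative, associative, nilpotent bilinear product $*$, and has the features*

$$\phi(y)=\exp_*(y)-1=y+\frac{y*y}{2!}+\frac{y*y*y}{3!}+\cdots .$$

*For a one-dimensional module, $\phi(y)=y$.*

*(b) Suppose that $u\notin\mathbb R[L]$ for every proper subsystem $L$. Then the following are equivalent.*

- *For some $k$, the first $k$ moments of the inputs determine the scores of every policy at every horizon.*
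- *There is a polynomial map $\psi$ with polynomial inverse such that $V_t=\psi(Y_t)$ divides into blocks satisfying, identically,*

$$V_t(i)=A_i(d_t,e_t)\,V_{t-1}(i)+b_i\big(d_t,e_t,V_{t-1}(1),\dots,V_{t-1}(i-1)\big), \tag{4}$$

*where $A_i$ and $b_i$ are polynomial for each decision.*

The transformation in (a) generalizes the passage from cumulants to moments. It turns an additive error into multiplication by $\exp_*(e_t(i))$. The link between translation actions and nilpotent algebras used here is due to Hassett and Tschinkel (1999).

Part (b) also gives a converse for moment closure under one fixed error law, with no reference to panels or worst-case beliefs.

**Corollary 1.** *Let $Y_t=f(Y_{t-1})+e_t$, where $f$ is a nondegenerate polynomial map and the $e_t$ are i.i.d., with a density and finite moments. Put $\mathcal Kp(x)=\mathbb E\,p(f(x)+e_1)$. Every polynomial lies in a finite-dimensional $\mathcal K$-invariant space if and only if a polynomial change of coordinates, with polynomial inverse, brings the recursion to the form (4).*

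Both results are proved in Appendix E.

#### 3.3.2. Continuous transitions

An *exponential polynomial* is a finite sum $\sum_\omega p_\omega(x)e^{\omega(x)}$, where the $p_\omega$ are polynomials and the *frequencies* $\omega$ are complex linear forms. The next result shows that scalability forces an algebraic form even when none is assumed.

**Theorem 5.** *Let the $f_d$ be continuous, and let $u$ be a polynomial with no identically zero directional derivative, for example $u(x)=-\|x\|^2$. Let Structural Assumption 2 hold with finitely supported laws. Suppose that $C_0(T)$ is finite for every $T$ and that $\log(1+C_0(T))=o(T)$.*

*Then there are linear coordinates $(z,y)$, either part possibly empty, in which*

$$f_d(z,y)=(M_dz+c_d,\ h_d(z,y)).$$

*Here $h_d$ is polynomial in $y$, with coefficients that are exponential polynomials in $z$. Given $z$, the coordinates $y$ form a cascade: Definition 2 holds with fixed modules and features, and with the coefficients of $A_i$ and $b_i$ now exponential polynomials in $z$.*

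The proof is in Appendix F. For non-polynomial transitions we claim only that this structure is necessary.

## 4. The Dichotomy in Practice

### 4.1. One feedback edge

Let $X_t$ be a level of contamination and $\theta_t$ its uncertain rate of persistence. Suppose that

$$\theta_t=\theta_{t-1}+\kappa X_{t-1}+e_{t,1},\qquad X_t=\theta_{t-1}X_{t-1}+e_{t,2},\qquad u(\theta,x)=-x^2 .$$

If $\kappa=0$, the model is a cascade and $N_T(u)=2(T+1)$. By Proposition 1, at most 2,600 numbers are needed for 24 hourly steps.

If $\kappa\ne0$, let $a_t$ and $b_t$ be the degrees of $\theta_t$ and $X_t$ in the initial state. Then $(a_1,b_1)=(1,2)$ and $(a_{t+1},b_{t+1})=(b_t,a_t+b_t)$. So $\lambda$ is the golden ratio and $b_{24}=121{,}393$. Every protocol for the same horizon now needs at least 121,392 numbers, however small $\kappa$ is.

### 4.2. A hidden linear module

Let $f(x,y)=\big(y+x^2,\ x-(y+x^2)^2\big)$. No single linear form spans a subsystem, as the leading terms show. So no linear change of coordinates makes $f$ triangular.

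However, $f$ interchanges the features $\phi=(x,\ y+x^2)$, and

$$\phi(x+a,\,y+b)=(\phi_1+a,\ \phi_2+2a\phi_1+a^2+b).$$

The whole model is therefore one module, with product $(x,y)*(x',y')=(0,2xx')$. Every word has degree at most four, so eight moments of each input suffice for a quadratic utility at any horizon. This shows that features cannot be dropped from Definition 2. Automorphisms that conjugate translations to affine maps, as $\phi$ does, were studied for another purpose by Edo and Lewis (2017).

### 4.3. A model that is simple only without errors

With $\Delta=xz+y^2$, consider the map of Nagata (1972),

$$f(x,y,z)=(x-2y\Delta-z\Delta^2,\ y+z\Delta,\ z).$$

All its iterates have degree five. Now apply step 3 of Algorithm 3.1 over the subsystem spanned by $z$. If $B$ contained a nonconstant polynomial, it would contain a nonzero linear form, since it is closed under differentiation.

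A form involving $x$ has an image of degree four in $(x,y)$, so this form would be a multiple of $y$. But the images of $y$ at $z=1$ and $z=-1$ add up to $2x+2y$, which would put $x$ in $B$. Hence $B=\mathbb R$. By the argument of Appendix C, every polynomial utility involving $x$ or $y$ has exponential cost.

## 5. Discussion

For polynomial models with additive errors, we have characterized the systems whose policies can be scored with polynomially many messages. They are the acyclic, conditionally linear systems, provided that linearity is understood in suitable features. A decision center can run Algorithm 3.1 before eliciting any probabilities and learn which attributes can be scored at this cost.

The scope of the lower bounds should be kept in mind. They concern deterministic protocols that must work for all beliefs, and their validity at every finite tolerance uses beliefs of arbitrarily large spread. They do not exclude simulation, or approximation under bounded or parametric beliefs. They measure growth in the horizon for a fixed model, and concern the scoring of a given policy rather than optimization over adaptive ones.

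The proofs also require an error in every coordinate at every step. Section 4.3 shows that the classification changes without errors. Models in which errors enter only some coordinates remain to be classified.

## Appendix A. Proof of Proposition 1

If all the other vectors are fixed, $Y_t$ is obtained from any one of $Z,e_0,\dots,e_t$ by a word of length at most $t$. So $u(Y_t)$ has degree at most $N_T(u)$ in each input. By independence, its expectation is a known function of the first $N_T(u)$ moments of the inputs. This gives the upper bound.

For the lower bound we combine the usual rectangle argument of communication complexity with the Borsuk–Ulam theorem.

**Lemma A.1.** *Fix all the laws except the laws $P$ of $Z_i$ and $Q$ of $e_{0,i}$. Suppose that some score then equals*

$$S(P,Q)=\iint g(x+y)\,dP(x)\,dQ(y).$$

*Let $P_0,Q_0$ be finitely supported laws, and let $s\mapsto\alpha_s$ and $s\mapsto\beta_s$ be linear maps from $\mathbb R^k$ to finitely supported signed measures. Suppose that, for every unit vector $s$, the measures $P_0+\alpha_s$ and $Q_0+\beta_s$ are laws and $S(\alpha_s,\beta_s)>\varepsilon$. Then every protocol of tolerance $\varepsilon$ has length at least $k$.*

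*Proof.* Let $\pi(s,s')$ be the sequence of messages under $(P_0+\alpha_s,\,Q_0+\beta_{s'})$. The map $s\mapsto\pi(s,s)$ is continuous on the unit sphere. If the length is less than $k$, the Borsuk–Ulam theorem gives an $s$ with $\pi(s,s)=\pi(-s,-s)$.

No panel sees both laws. Induction over the messages therefore shows that $\pi(s,-s)$ and $\pi(-s,s)$ equal this same sequence. The four corresponding scores are within $\varepsilon$ of one number. But their alternating sum is $4S(\alpha_s,\beta_s)>4\varepsilon$, a contradiction. ∎

Choose a word $F$, with $a_0=0$, such that $\deg(u\circ F)=N_T(u)$. Take a policy beginning with its decisions, and let the errors after time zero be point masses at its translations. In some variable $x_i$, the polynomial $u\circ F$ has degree $k\ge N_T(u)/n$. Point masses for the other coordinates then give a score $S(P,Q)$ in which $g$ has degree $k$. Let $c$ be the leading coefficient of $g$. We may assume that $k\ge2$.

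For $1\le j\le k-1$, let $\alpha_j$ be the signed measure on $\{0,\dots,k-1\}$ with $\int x^a\,d\alpha_j=\mathbf 1\{a=j\}$ for $0\le a\le k-1$. Put $\beta_j=\alpha_{k-j}/\big(c\binom kj\big)$. These measures have total mass zero, and

$$\iint c(x+y)^k\,d\alpha_j(x)\,d\beta_l(y)=\mathbf 1\{j=l\}.$$

Take $P_0$ and $Q_0$ uniform on $\{0,\dots,k-1\}$. Put $\alpha_s=\rho\sum_js_j\alpha_j$ and $\beta_s=\rho\sum_js_j\beta_j$, with $\rho>0$ small enough that the perturbed measures are laws. Now dilate all the measures by a factor $R$. As $R\to\infty$,

$$S(\alpha_s,\beta_s)=\rho^2R^k(1+o(1))$$

uniformly on the unit sphere. For large $R$, Lemma A.1 gives $C_\varepsilon(T)\ge k-1$. ∎

## Appendix B. Proof of Theorem 1

We use the following published result, in which $\operatorname{ord}$ denotes the order of vanishing at $0$.

**(BS)** *Let $I$ be a proper nonzero ideal of the ring $\mathbb C\{\xi_1,\dots,\xi_m\}$ of convergent power series, and let $h\notin I$. There is a holomorphic germ $\gamma:(\mathbb C,0)\to(\mathbb C^m,0)$ with*

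$$\operatorname{ord}(h\circ\gamma)<m\,\min_{g\in I}\operatorname{ord}(g\circ\gamma).$$

This combines the inclusion $\overline{I^m}\subseteq I$ of Briançon and Skoda (1974) with the curve criterion for integral closure (Lejeune-Jalabert and Teissier 2008).

*Step 1: the coordinates.* Define $\nu$ on complex polynomials by the same formula. Then $\nu(p+q)\le\max\{\nu(p),\nu(q)\}$ and $\nu(p^j)=j\nu(p)$. The derivatives of a polynomial are linear combinations of its real translates, so $\nu(\partial^\alpha p)\le\nu(p)$.

The sets of real linear forms with $\nu\le r$ are nested subspaces. Choose a basis $x_1,\dots,x_m$ compatible with all of them. Then

$$\nu\Big(\sum_ic_ix_i\Big)=\max\{w_i:c_i\ne0\} \tag{B.1}$$

for nonzero real $c$. The same holds for complex $c$, by taking real and imaginary parts. Let $W=\max_iw_i$.

The upper bound in (2) is immediate. For the lower bound, let $N=\deg_wp$, which we may assume positive. It suffices to prove

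$$\nu(p)\ge N/m-W. \tag{B.2}$$

Indeed, we can then apply (B.2) to $p^j$, divide by $j$ and let $j\to\infty$.

*Step 2: a curve.* Let $I=\{h\in\mathbb C\{\xi\}:h(\partial)p=0\}$. This is a proper ideal containing all monomials of large degree. Choose a monomial $x^\alpha$ of $p$ with $\sum_i\alpha_iw_i=N$. Then $\xi^\alpha\notin I$, so (BS) gives a germ $\gamma$ with

$$\sum_{i:\,\alpha_i>0}\alpha_io_i<mM,\qquad o_i=\operatorname{ord}\gamma_i,\quad M=\min_{h\in I}\operatorname{ord}(h\circ\gamma). \tag{B.3}$$

Since $\alpha\ne0$, the germ $\gamma$ is not identically zero, and so $1\le M<\infty$. Write

$$\gamma(t)\cdot x=\sum_{j\ge1}\ell_j(x)t^j,\qquad E=\exp(\gamma(t)\cdot x)=\sum_{s\ge0}P_s(x)t^s .$$

For $h\in I$ we have $h(\partial)E=h(\gamma(t))E\equiv0 \pmod{t^M}$. Thus $I$ annihilates $P_s$ for every $s<M$.

Any polynomial $q$ annihilated by $I$ lies in the span of the derivatives of $p$. Otherwise some functional $g\mapsto(h(\partial)g)(0)$, with $h$ a polynomial, would vanish on that span but not at $q$. Vanishing on the span means that $h\in I$, a contradiction. Therefore

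$$\nu(P_s)\le\nu(p)\qquad(s<M). \tag{B.4}$$

*Step 3: one of the $P_s$ has large degree.* Put $\eta=\max_j\nu(\ell_j)/j$. The maximum exists because $\nu(\ell_j)\le W$. If $\alpha_i>0$, the form $\ell_{o_i}$ involves $x_i$, so $w_i\le\eta o_i$ by (B.1). Hence $\eta>0$, and (B.3) gives

$$N<mM\eta. \tag{B.5}$$

Choose $G\in\mathcal G$ such that $\deg(\ell_j\circ G)=j\eta$ for some $j$. For each $j$, let $\Lambda_j$ be the homogeneous part of degree $j\eta$ of $\ell_j\circ G$, taken to be zero if $j\eta$ is not an integer. Let $J$ be the largest index with $\Lambda_J\ne0$, so that $J\eta\le W$. Put $\Lambda=\sum_{j\le J}\Lambda_jt^j$.

Each $P_s$ is a combination of products $\ell_{j_1}\cdots\ell_{j_r}$ with $j_1+\dots+j_r=s$. So the part of degree $s\eta$ of $P_s\circ G$ is the coefficient $Q_s$ of $t^s$ in $\exp\Lambda$. With $Q_s=0$ for $s<0$, these coefficients satisfy

$$sQ_s=\sum_{j=1}^Jj\Lambda_jQ_{s-j}.$$

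If $Q_{M-J},\dots,Q_{M-1}$ all vanished, so would every later $Q_s$. Then $\exp\Lambda$ would be a nonzero polynomial in $t$ whose derivative is $\Lambda'\exp\Lambda$. This is impossible, by comparison of degrees in $t$.

So $Q_s\ne0$ for some $s$ with $M-J\le s<M$. By (B.4) and (B.5),

$$\nu(p)\ge s\eta\ge M\eta-W>N/m-W,$$

which proves (B.2).

*Sharpness.* Let $\mathcal G$ consist of the curves $G_a(y)=\big(a_j+(-1)^{j-1}y^j/j\big)_{j\le m}$, for $a\in\mathbb R^m$. Let $p$ be the coefficient of $t^m$ in $\exp(\sum_jx_jt^j)$. Every nonzero linear form has $\nu\ge1$, and $\deg p=m$. So $\deg_wp\ge m$ in any linear coordinates. But $p\circ G_a$ is the coefficient of $t^m$ in $(1+yt)\exp(\sum_ja_jt^j)$, and so $\nu(p)=1$. ∎

## Appendix C. Proof of Theorem 2

We work with an arbitrary *family*: a nonempty, possibly infinite, set of polynomial self-maps of $\mathbb R^m$ of degree at most $\delta$, where $\delta\ge1$. Words, subsystems and $N_T$ are defined as before. Let $\mu_T$ and $D_T$ be the minimum and maximum of $N_T$ over nonzero linear forms. Both are nondecreasing, and both equal $1$ at $T=0$.

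A nonconstant polynomial has a nonconstant affine derivative, possibly of order zero. Therefore

$$N_T(p)\ge\mu_T\qquad\text{for nonconstant }p. \tag{C.1}$$

Theorem 1 applies to the words of length at most $T$, and gives $\mu_T\deg p/m\le N_T(p)\le D_T\deg p$. Also, $N_{S+T}(p)$ is the maximum of $N_T(p\circ F)$ over words $F$ of length at most $S$. Hence

$$\frac{\mu_T}{m}\,N_S(p)\ \le\ N_{S+T}(p)\ \le\ D_T\,N_S(p). \tag{C.2}$$

**Lemma C.1.** *Let $B=\{p:N_T(p)\le m\text{ for all }T\}$. This space is stable under translations and under composition with the family, and it is the output of the iteration in step 3 of Algorithm 3.1. If $B=\mathbb R$, then $\mu_T\ge(1+1/m)^{\lfloor T/4^m\rfloor}$.*

*Proof.* Stability is clear. Put $B_T=\{p:N_T(p)\le m\}$. Then $B_0$ consists of the polynomials of degree at most $m$, and

$$B_{T+1}=\{p\in B_T:\ p\circ\tau_a\circ f\in B_T\text{ for all }a\text{ and }f\}.$$

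Once two consecutive spaces agree, so do all later ones. Since $\dim B_0=\binom{2m}{m}\le4^m$, we have $B=B_K$ for $K=4^m$. If $B=\mathbb R$, then $\mu_K\ge m+1$. By (C.2), $\mu_{S+K}\ge(1+1/m)\mu_S$ for every $S$. ∎

**Lemma C.2.** *A translation-stable subalgebra $\mathcal A$ of $\mathbb R[x]$ containing $1$ equals $\mathbb R[L]$, where $L$ is the space of linear forms in $\mathcal A$.*

*Proof.* Choose coordinates so that $L$ is spanned by $x_1,\dots,x_k$. Suppose that $p\in\mathcal A\setminus\mathbb R[L]$ has least degree. Every $\partial_jp$ lies in $\mathcal A$, and hence in $\mathbb R[L]$. For $i>k$ we get $\partial_j\partial_ip=0$ for all $j$, so $\partial_ip$ is a constant $c_i$. Thus $p-\sum_{i>k}c_ix_i\in\mathbb R[L]$. It follows that $\sum_{i>k}c_ix_i\in L$, so every $c_i$ is zero and $p\in\mathbb R[L]$, a contradiction. ∎

Suppose that $z$ is a basis of a nonzero proper subsystem, and write the maps as $(g(z),h(z,y))$. The *base family* consists of the maps $g$. The *fiber family* consists of the maps $h(z,\cdot)$, for all members and all values of $z$. We mark quantities for these families by one and two primes respectively.

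**Lemma C.3.** *For every polynomial $p$ and every $z^*$, we have $N_T(p)\ge N_T''(p(z^*,\cdot))$. Moreover,*

$$\max\{D_T',D_T''\}\ \le\ D_T\ \le\ D_T'+D_T''+\delta\sum_{s=1}^TD_{s-1}'D_{T-s}''. \tag{C.3}$$

*Proof.* Once the initial value of $z$ is fixed, the translations can steer $z$ along any prescribed path ending at $z^*$. So every fiber word is obtained from a word of the same length by fixing the initial $z$. This proves the first assertion and $D_T\ge D_T''$. The bound $D_T\ge D_T'$ is clear.

For the upper bound, fix a word of length $t\le T$. Regard its output $y_t$ as a polynomial in $y_0$ and in free variables $z_0,\dots,z_{t-1}$. Its degree in $y_0$ is at most $D_t''$. Its degree in $z_{s-1}$ is at most $\delta D_{t-s}''$, because that variable enters only through $y_s$, to which a fiber word of length $t-s$ is applied. Now substitute for each $z_{s-1}$ its actual expression, which has degree at most $D_{s-1}'$. ∎

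*The core is a cascade.* Consider one round of Algorithm 3.1. By Lemma C.1, step 3 computes the space $B$ of the fiber family, which is the whole family when $L=0$. By Lemma C.2, $B$ generates the algebra $\mathbb R[L']$. So the new module can be recovered polynomially from its features $\phi$.

This algebra is stable under every fiber map, so $L\oplus L'$ is a subsystem. Stability of $B$ gives

$$\phi(h_d(z,y)+a)=A\,\phi(y)+b .$$

The entries of $A$ and $b$ are linear functions of the coefficients of the left side, viewed as a polynomial in $y$. They are therefore polynomials in $z$ and in the $L'$-coordinates of $a$. This is (3). Each round that does not return increases $\dim L$, so the algorithm stops.

*Cascades have polynomial growth.* Take any cascade with $r\ge1$ modules, and restrict the maps to it. If $F$ is a fiber word of module $i$ over the preceding modules, then $\phi_i\circ F$ is an affine function of $\phi_i$. Since $x(i)$ is a fixed polynomial function of $\phi_i$, these fiber words have bounded degree. Induction with (C.3) gives $D_T=O(T^{r-1})$. As $N_T(u)\le D_T\deg u$ and $r\le n$, Proposition 1 gives (a).

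*Everything else has exponential growth.* Let $p\notin\mathbb R[L^*]$. Then the algorithm stopped at step 4, and $p(z^*,\cdot)$ is nonconstant for some $z^*$. Lemma C.3, (C.1) and Lemma C.1 give

$$N_T(p)\ \ge\ \mu_T''\ \ge\ (1+1/n)^{\lfloor T/4^n\rfloor}. \tag{C.4}$$

Proposition 1 now gives (b). The linear forms of any cascade have polynomially bounded $N_T$, so by (C.4) they lie in $L^*$. ∎

The construction of $L^*$ and the bound (C.4) did not use the finiteness of $\mathcal D$. They hold for every family.

## Appendix D. Proof of Theorem 3

**Lemma D.1.** *Consider a family on $\mathbb R^m$. If $p\notin\mathbb R[L]$ for every proper subsystem $L$, then $D_T\le(m\delta)^mN_T(p)$.*

*Proof.* Take the coordinates of Theorem 1 for $\nu=N_T$, ordered so that $w_1\le\dots\le w_m=D_T$. Let $x_j$ be the last variable that occurs in $p$. By (2), $w_j\le mN_T(p)$.

For $j\le k<m$, the span of $x_1,\dots,x_k$ is not a subsystem. So some $x_i\circ f$ with $i\le k$ involves a variable after $x_k$. By (2) and (C.2),

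$$w_{k+1}\le mN_T(x_i\circ f)\le mN_{T+1}(x_i)\le m\delta\,w_k .$$

Combining these inequalities proves the lemma. ∎

Suppose first that a family has no nonzero proper subsystem. By (C.2), $D_T$ is submultiplicative. So $\lambda=\lim D_T^{1/T}$ exists and $D_T\ge\lambda^T$.

Also by (C.2), $\mu_T/m$ is supermultiplicative. Thus $(\mu_T/m)^j\le D_{jT}$ for every $j$, and so $\mu_T\le m\lambda^T$. Lemma D.1 applies to every nonzero linear form, which gives

$$\lambda^T\le D_T\le m(m\delta)^m\lambda^T. \tag{D.1}$$

In general, restrict the model to a minimal subsystem $L$ with $u\in\mathbb R[L]$. This leaves $N_T(u)$ unchanged. By Lemma D.1,

$$(n\delta)^{-n}D_T\le N_T(u)\le D_T\deg u .$$

Choose a maximal chain of subsystems $0=L_0\subset\dots\subset L_r=L$. The fiber family of $L_i$ over $L_{i-1}$ has no nonzero proper subsystem, since adding one to $L_{i-1}$ would refine the chain. It therefore satisfies (D.1) with some rate $\lambda_i$.

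Put $\lambda=\max_i\lambda_i$. Induction with (C.3) gives $\lambda^T\le D_T\le c''(T+1)^{r-1}\lambda^T$ for a constant $c''$. Proposition 1 gives the bounds on the cost, and Theorem 2 gives the assertions about $\lambda$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

We use two standard facts about linear algebraic groups in characteristic zero (Milne 2017). A nonzero rational representation of a unipotent group has a nonzero fixed vector. A rational representation on which the unipotent radical acts trivially is completely reducible.

**Lemma E.1.** *Suppose that a family of nondegenerate maps on $\mathbb R^m$ has bounded $D_T$. Then $\mathbb R[x]$ has algebraically independent generators, divided into blocks $v(1),\dots,v(r)$, such that every word $F$ satisfies*

$$v(i)\circ F=A_i(F)\,v(i)+b_{i,F}\big(v(1),\dots,v(i-1)\big),$$

*where $A_i(F)$ is a real matrix and $b_{i,F}$ is polynomial.*

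*Proof.* Let $\mathcal V$ be the span of $1$ and the components of all words. It is finite-dimensional and generates $\mathbb R[x]$. Composition with a word is injective by nondegeneracy. It is therefore a bijection of $\mathcal V$ and an automorphism of $\mathbb R[x]$.

Let $H\subseteq GL(\mathcal V)$ be the Zariski closure of the group that these bijections generate. Preserving the kernel of $\operatorname{Sym}(\mathcal V)\to\mathbb R[x]$ is a closed condition. So $H$ acts on $\mathbb R[x]$ by automorphisms, and $\mathbb R[x]$ is a union of finite-dimensional rational representations. Let $U$ be the unipotent radical of $H$.

The polynomials fixed by $U$ form a completely reducible representation of $H$. In it, the constants have an $H$-stable complement. But $H$ contains the translations, and every nonzero translation-stable space of polynomials contains the constants. The complement is therefore zero, so

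$$\text{only constants are fixed by }U. \tag{E.1}$$

We build the blocks inductively. Suppose that those already chosen are algebraically independent and generate an $H$-stable algebra $\mathcal A\ne\mathbb R[x]$. Initially $\mathcal A=\mathbb R$. Choose a minimal nonzero subrepresentation of $\mathbb R[x]/\mathcal A$, and lift a basis of it to a vector $v$ of polynomials. Then

$$hv=A(h)v+b_h\qquad(h\in H),$$

with the entries of $b_h$ in $\mathcal A$. The $U$-fixed vectors form a nonzero subrepresentation, so minimality gives $A(g)=I$ for $g\in U$.

We claim that $v$ is algebraically independent over $\mathcal A$. Let $X$ be a vector of indeterminates, and extend the action of $U$ from $\mathcal A$ to $\mathcal A[X]$ by $gX=X+b_g$. This rational action commutes with each $\partial/\partial X_j$ and with the evaluation $X\mapsto v$.

If the evaluation has a nonzero kernel, that kernel contains a nonzero $U$-fixed element, of some degree $k\ge1$ in $X$. A suitable derivative of order $k-1$ of this element is $U$-fixed and has the form $c\cdot X+a$, with coefficients in $\mathcal A$ and $c\ne0$. The entries of $c$ are further derivatives, so they are real numbers by (E.1). Again by (E.1), $c\cdot v+a$ is constant. This contradicts the linear independence of $v$ modulo $\mathcal A$, and proves the claim.

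Take $v$ as the next block. There are at most $m$ algebraically independent polynomials, so the process ends with $\mathcal A=\mathbb R[x]$. ∎

*Proof of Theorem 4(a).* Take a maximal chain of subsystems of the core. Let $\mathcal F$ be the fiber family of one step, acting on $y\in\mathbb R^m$. It has no nonzero proper subsystem. Its degrees grow at most polynomially, by (C.3). Lemma C.1 therefore gives $B\neq\mathbb R$, and Lemma D.1 then shows that its degrees are bounded.

The Jacobian determinant of $f_d$ is the product of those of its diagonal blocks. So, for each $d$, the fiber map is nondegenerate for a dense set of values of the ancestors. Apply Lemma E.1 to these nondegenerate fiber maps, and let $\mathcal M$ be the span of $1$ and $v(1)$.

The space $\mathcal M$ is stable under translations and, by continuity, under all of $\mathcal F$. By Lemma C.2 it generates the algebra of a nonzero subsystem, which must be $\mathbb R[y]$. Hence $v(1)$ has $m$ entries and $\dim\mathcal M=m+1$.

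Let $\mathcal R$ be the algebra of constant-coefficient differential operators, restricted to $\mathcal M$. Since $\mathcal M$ is closed under differentiation, the pairing $(h,p)\mapsto(hp)(0)$ on $\mathcal R\times\mathcal M$ is nondegenerate. So $\dim\mathcal R=m+1$, and the nilpotent ideal $\mathcal N$ generated by $\partial_1,\dots,\partial_m$ has dimension $m$.

No directional derivative annihilates $\mathcal M$, because $\mathcal M$ generates $\mathbb R[y]$. Thus $y\mapsto y\cdot\partial$ is a linear bijection $\mathbb R^m\to\mathcal N$. Let $*$ be the product that it induces, and put $\phi(y)=\exp_*(y)-1$. For $p\in\mathcal M$, Taylor's formula gives

$$p(y)=(e^{y\cdot\partial}p)(0)=p(0)+\phi(y)\cdot\nabla p(0).$$

By dimension, $\mathcal M$ is the span of $1$ and the entries of $\phi$. Its stability gives (3), as in Appendix C. If $m=1$, a nilpotent product is zero, so $\phi(y)=y$. ∎

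*Proof of Theorem 4(b).* Suppose that $k$ moments always suffice. If a univariate polynomial $g$ has degree greater than $k$, some finitely supported signed measure annihilates $1,x,\dots,x^k$ but not $g$. Its normalized positive and negative parts have the same first $k$ moments and different expectations of $g$.

Using point masses for all the other inputs, we conclude that every $u\circ F$ has degree at most $k$ in each variable. So $N_T(u)\le nk$. Lemma D.1 bounds $D_T$, and Lemma E.1 supplies $\psi$. The coefficients in (4) are polynomial in $e$ because $\psi(f_d(\psi^{-1}(v))+e)$ is polynomial in $(v,e)$.

Conversely, suppose that (4) holds, and let $\delta'\ge1$ bound the degrees of the $b_i$. By induction on $t$, the block $V_t(i)$ has degree at most $(\delta')^{i-1}$ in $V_0$. So $D_T$ is bounded, and Proposition 1 applies. ∎

*Proof of Corollary 1.* If (4) holds, then $D_T$ is bounded, as just shown. Since $\deg\mathcal K^Tp\le D_T\deg p$, the iterates of any $p$ span a finite-dimensional invariant space.

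Conversely, let $k_t$ be the largest degree of a word of length exactly $t$. Regard $\|Y_t\|^2$ as a polynomial in $(Y_0,e_1,\dots,e_t)$. Its part of degree $2k_t$ in $Y_0$ is a nonzero sum of squares. Since the errors have a density, this part has positive expectation for some value of $Y_0$. Hence

$$\deg\mathcal K^t(\|x\|^2)=2k_t .$$

If $\|x\|^2$ lies in a finite-dimensional invariant space, then $k_t$ is bounded, and Lemma E.1 gives (4). ∎

## Appendix F. Proof of Theorem 5

We use the following classical fact (see Anselone and Korevaar 1964). If the translates of a continuous function on $\mathbb R$ span a space of dimension at most $c$, then it is an exponential polynomial with at most $c$ frequencies, whose polynomial coefficients have degree less than $c$.

*Step 1: the scores are exponential polynomials.* Fix a word $F$ of length at most $T$, and put $q=u\circ F$ and $c=C_0(T)+2$. We may take $a_0=0$, since translation preserves the conclusion of this step.

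Fix a coordinate $i$. Let $g$ be the function of $x_i$ obtained by averaging $q$ over any finitely supported product law on the other coordinates. Lemma A.1, which does not require $g$ to be polynomial, shows that $S$ has rank at most $C_0(T)$ on finitely supported measures of total mass zero. Indeed, rank $k$ gives measures with $S(\alpha_j,\beta_l)=\mathbf 1\{j=l\}$, which can be scaled into perturbations of uniform laws. Dropping the two constraints on the mass raises the rank by at most two. So the translates of $g$ span at most $c$ dimensions.

In particular, every section of $q$ in the variable $x_i$ is an exponential polynomial with coefficients of degree less than $c$. Take finitely many sections, and consider product laws on a finite grid containing the points that define them. The coefficient in $g$ of a term $x_i^ae^{\omega x_i}$ is a polynomial function of the probabilities. It is not identically zero if that term occurs in one of the sections. A generic product law therefore retains all these terms at once. It follows that the sections have at most $c$ frequencies between them.

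So the sections in $x_i$ lie in one finite-dimensional space $G_i$ of exponential polynomials with coefficients of degree less than $c$. Interpolating in one variable at a time gives $q\in G_1\otimes\dots\otimes G_n$. Thus $q$ is an exponential polynomial with coefficients of degree less than $nc$.

*Step 2: the words are exponential polynomials.* By Lemma C.2 and the hypothesis on $u$, the translates of $u$ generate $\mathbb R[x]$. So each coordinate is a fixed polynomial in finitely many translates of $u$. Since $\tau_a\circ F$ is again a word, Step 1 shows that the components of $F$ are exponential polynomials. Their coefficients have degree at most $K(C_0(T)+2)$, where $K$ depends only on $u$ and $n$.

*Step 3: the frequencies evolve affinely.* Let $\mathcal V$ be the complex span of $1$ and the components of all words, and let $\Omega$ be the set of frequencies occurring in $\mathcal V$. This space is stable under translations and under composition with each $f_d$. It is also stable under differentiation, because the translates of each member span a finite-dimensional space.

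Let $\omega\in\Omega$. A suitable constant-coefficient differential operator extracts $e^{\omega}$ from any member in which $\omega$ occurs. So $e^\omega\in\mathcal V$, and hence $e^{\omega\circ f_d}\in\mathcal V$.

The function $\omega\circ f_d$ extends to an entire function on $\mathbb C^n$. Its exponential agrees with an exponential polynomial on $\mathbb R^n$, and hence on $\mathbb C^n$. Its real part is therefore bounded above by a multiple of $1+\|x\|$. By the Borel–Carathéodory inequality, $\omega\circ f_d$ is affine. Its linear part belongs to $\Omega$, because $e^{\omega\circ f_d}\in\mathcal V$.

Let $z$ be a basis of the span of the real and imaginary parts of the members of $\Omega$, and extend it to coordinates $(z,y)$. Then $z\circ f_d$ is affine in $z$. All the frequencies are forms in $z$, so $h_d$ has the stated form.

*Step 4: the remaining coordinates form a cascade.* If $y$ is empty there is nothing more to prove. Otherwise the maps $h_d(z,\cdot)$ form a family in the sense of Appendix C. As in Lemma C.3, its words are obtained from words of the model by fixing the initial $z$.

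By Step 2, this family has $D_T\le K(C_0(T)+2)$, which is subexponential. By (C.4), its core contains every linear form in $y$. The construction in Appendix C gives modules and features that do not depend on $z$ or $d$. The coefficients of $A_i$ and $b_i$ are polynomials in the coefficients of $h_d(z,\cdot)$, and are therefore exponential polynomials in $z$. ∎
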